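\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\by}{\bs{y}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bz}{\bs{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\begin{center}
{\LARGE\bf A Linear-Time Safe Identification Rule for Fused Lasso\\[4pt]
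Within a Factor $\sqrt2+\eps$ of the Exact Sphere Test}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
A safe rule for fused Lasso uses a ball containing the dual solution to certify zero coefficients and equal adjacent coefficients. With $n$ samples and $p$ features, the exact sphere test examines every block of consecutive features and takes $O(np^2)$ operations. The rule of Shang, Chen and Kong takes $O(np)$ operations, but any rule that bounds the features one at a time may need a ball $p$ times smaller to reach the same conclusions. We reduce this loss to a constant at the same order of cost. A simple deterministic rule certifies, in $O(np)$ operations, everything that the exact test certifies from a ball three times as large. A refinement replaces $3$ by $\sqrt2+\eps$ in $O(np\eps^{-6})$ operations. Both hold for every design matrix, all positive tuning parameters and every ball. The constant $\sqrt2$ is a sharp threshold for testing a feature in one pass over the columns: above it $O_\eps(n)$ stored numbers suffice, and below it $\Omega_\eps(p)$ bits are necessary even for $n=O_\eps(\log p)$. Under the Strong Exponential Time Hypothesis, no fixed subquadratic running time allows a loss arbitrarily close to $1$.

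\medskip
\noindent\textbf{Keywords:} Fused Lasso, Safe screening, Sphere test, Weighted farthest neighbors

\section{Introduction}
Given $\by\in\R^n$ and $X=(X_{.1},\dots,X_{.p})\in\R^{n\times p}$, the fused Lasso of Tibshirani et al.\ \cite{TSRZK} is the problem
\begin{equation}\label{eq:fl}
\min_{\bb\in\R^p}\ \frac12\|\by-X\bb\|^2+P(\bb),\qquad
P(\bb)=\lambda_1\|\bb\|_1+\lambda_2\|D\bb\|_1,
\end{equation}
where $(D\bb)_j=\beta_j-\beta_{j+1}$ and $\lambda_1,\lambda_2>0$. Its solutions tend to be sparse and piecewise constant. If $\beta_j^*=0$ is known beforehand, a column can be removed. If $\beta_j^*=\beta_{j+1}^*$ is known, two columns can be merged. Either fact shrinks the problem that is passed to a solver.

Safe screening rules prove such facts from a region that contains the dual solution. El Ghaoui et al.\ \cite{EVR} introduced them for Lasso. Wang et al.\ \cite{WWY}, Liu et al.\ \cite{LZWY}, Ndiaye et al.\ \cite{NFGS} and Yamada and Yamada \cite{YY} obtained smaller regions from projections, variational inequalities and duality gaps. When the region is a ball, the basic tool is the sphere test, which removes each dual constraint that holds strictly on the whole ball. Sun and Bach \cite{SB} and Fan et al.\ \cite{FFF} screened the atoms of general gauge penalties on this principle, and \cite{SB} points out that checking the atoms is costly when there are many of them. For SLOPE, Elvira and Herzet \cite{EH} showed how to evaluate a large family of tests efficiently.

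For fused penalties, Wang et al.\ \cite{WFY} treated the case $\lambda_1=0$, and Ren et al.\ \cite{RHYQ} used bound propagation for the generalized Lasso. The closest work to ours is that of Shang, Chen and Kong \cite{SCK}. They keep an extra dual variable for the fused term and obtain a rule of cost $O(np)$. For a ball with center $\bc$ and radius $r$, their Theorem 3.1 discards an interior feature when
\begin{equation}\label{eq:sck}
|X_{.j}^\top\bc|+r\|X_{.j}\|<\lambda_1-2\lambda_2 .
\end{equation}
This never happens if $\lambda_1\le2\lambda_2$, however small the ball is. Their Theorem 3.2 concerns equal adjacent coefficients, but its interior test is not safe (Example \ref{ex:counter}). The sphere test has neither defect, but for \eqref{eq:fl} it involves $p(p+1)/2$ Euclidean norms, one for each block of consecutive features. We know of no earlier linear-time rule whose strength is within a bounded factor of that test.

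In this paper we construct such a rule. We say that a rule has \emph{loss} $C$ if, from a ball of radius $r$, it certifies all that the exact sphere test certifies from the concentric ball of radius $Cr$. The results compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
rule & operations & loss\\ \hline
exact sphere test, evaluated directly & $O(np^2)$ & $1$\\
Theorem 3.1 of \cite{SCK} & $O(np)$ & $\infty$\\
any safe rule using only $X_{.j}^\top\bc$ and $\|X_{.j}\|$ & any & at least $p$\\ \hline
Theorems \ref{th:zero} and \ref{th:fuse}, simple form & $O(np)$ & $3$\\
Theorems \ref{th:zero} and \ref{th:fuse}, refined form & $O(np\eps^{-6})$ & $\sqrt2+\eps$\\ \hline
\end{tabular}
\end{center}
Firstly, we express the sphere test through farthest neighbor queries with additive weights among the partial sums of the columns. Secondly, we answer these queries from a summary whose size does not depend on $p$. The error of the summary falls only on the distances and never on the weights, which is what turns it into a loss in the radius. Thirdly, we show that $O(p)$ queries decide all features and all adjacent pairs. Finally, we prove that a loss below $\sqrt2$ is impossible in one pass with small memory, and that a loss near $1$ conditionally needs nearly quadratic time.

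Our summaries use ideas from the unweighted farthest neighbor problem. There the factor $\sqrt2$ goes back to Goel et al.\ \cite{GIV}, and streaming versions are due to Agarwal and Sharathkumar \cite{AS} and Halld\'orsson et al.\ \cite{HMV}. Our simple update is a weighted form of the enclosing ball update of Zarrabi-Zadeh and Chan \cite{ZC}. The refined one keeps a short list as in \cite{AS,HMV} and uses steps of Frank--Wolfe type as in \cite{BC}. Lists of averaged squared distances also appear in \cite{MEB}. These unweighted results do not give what is needed here. Our weights can drift by an amount of order $\lambda_1p$, so a relative error in weight plus distance is too large, and the relevant length scale can shrink as well as grow.

Section \ref{sec:pre} fixes the definitions. Section \ref{sec:rule} develops the rule. Section \ref{sec:low} compares it with earlier rules and proves the lower bounds, and Section \ref{sec:con} concludes.

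\section{Preliminaries}\label{sec:pre}
Throughout, $p\ge2$ and $\|\cdot\|$ is the Euclidean norm. In upper bounds, arithmetic operations, comparisons and square roots have unit cost. The dual feasible set of \eqref{eq:fl} is
\begin{align*}
\mathcal F&=\{\bu:\ \|X^\top\bu-D^\top\bv\|_\infty\le\lambda_1\text{ for some }\bv\text{ with }\|\bv\|_\infty\le\lambda_2\}\\
&=\{\bu:\ \ip{\bu}{X\bb}\le P(\bb)\text{ for all }\bb\}.
\end{align*}
We use the standard optimality conditions \cite{Roc,SCK}. A vector $\bb^*$ solves \eqref{eq:fl} if and only if $\bu^*=\by-X\bb^*$ satisfies
\begin{equation}\label{eq:opt}
\bu^*\in\mathcal F,\qquad \ip{\bu^*}{X\bb^*}=P(\bb^*).
\end{equation}
Equivalently, there is $\bv^*\in\R^{p-1}$ such that, with $v_0^*=v_p^*=0$ and $\operatorname{sign}(0)=[-1,1]$,
\begin{equation}\label{eq:kkt}
X_{.j}^\top\bu^*-v_j^*+v_{j-1}^*\in\lambda_1\operatorname{sign}(\beta_j^*)\quad(j\le p),\qquad
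v_j^*\in\lambda_2\operatorname{sign}(\beta_j^*-\beta_{j+1}^*)\quad(j<p).
\end{equation}
The dual solution $\bu^*$ is the projection of $\by$ onto $\mathcal F$, so it is the same for all $\bb^*$.

\begin{Definition}
A \emph{rule} maps $(X,\lambda_1,\lambda_2,\bc,r)$ to sets $\widehat Z\subseteq\{1,\dots,p\}$ and $\widehat J\subseteq\{1,\dots,p-1\}$. It is \emph{safe} if, for every $\by$ with $\|\bu^*-\bc\|\le r$, every solution has $\beta_j^*=0$ for $j\in\widehat Z$ and $\beta_j^*=\beta_{j+1}^*$ for $j\in\widehat J$.
\end{Definition}

For $0\le a<b\le p$, the \emph{block} $(a,b]$ is the set $\{a+1,\dots,b\}$, and $a,b$ are its \emph{ends}. Put $S_0=0$ and $S_k=X_{.1}+\dots+X_{.k}$. Put $\mu_0=\mu_p=0$ and $\mu_k=\lambda_2$ for $0<k<p$. The indicator vector of a block satisfies
\[
X\one_{(a,b]}=S_b-S_a,\qquad P(\one_{(a,b]})=w_{ab}:=\lambda_1(b-a)+\mu_a+\mu_b .
\]

\begin{Definition}
For $R\ge0$ let $E_R(a,b)=|\ip{S_b-S_a}{\bc}|+R\|S_b-S_a\|-w_{ab}$. The \emph{exact sphere test} of radius $R$ returns
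\begin{align*}
Z(R)&=\{1\le j\le p:\ E_R(a,b)<0\text{ for every block containing }j\},\\
J(R)&=\{1\le j<p:\ E_R(a,b)<0\text{ for every block having }j\text{ as an end}\}.
\end{align*}
A rule has \emph{loss} $C$ if $\widehat Z\supseteq Z(Cr)$ and $\widehat J\supseteq J(Cr)$ on every input.
\end{Definition}

The number $E_R(a,b)$ is the maximum of $|\ip{S_b-S_a}{\bu}|-w_{ab}$ over $\|\bu-\bc\|\le R$. The sets $Z(R)$ and $J(R)$ shrink as $R$ grows.

\section{A safe identification rule with constant loss}\label{sec:rule}
We first describe the dual problem by blocks, then estimate the two dual variables, and then assemble the rule.

\subsection{Duality theory in terms of blocks}
Call $(a,b]$ \emph{tight} at $\bu$ if $|\ip{S_b-S_a}{\bu}|=w_{ab}$. The next lemma is the usual level set decomposition of a cut penalty (see \cite{Bach}). We include a proof.

\begin{Lemma}\label{lem:block}
(i) $\mathcal F=\{\bu:|\ip{S_b-S_a}{\bu}|\le w_{ab}\text{ for all blocks}\}$.

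(ii) Let $\bb^*$ solve \eqref{eq:fl}. If $\beta_j^*\ne0$, then $j$ lies in a block tight at $\bu^*$. If $\beta_j^*\neq\beta_{j+1}^*$, then $j$ is an end of such a block. Hence the rule $(Z(r),J(r))$ is safe.

(iii) Let $\bu\in\mathcal F$ and let $\mathcal T$ be a family of blocks tight at $\bu$. Let $\bb=\sum_{I\in\mathcal T}t_I\sigma_I\one_I$, where $t_I>0$ and $\sigma_I$ is the sign of $\ip{X\one_I}{\bu}$. Then $\bb$ solves \eqref{eq:fl} for $\by=\bu+X\bb$, with dual solution $\bu$. Moreover, $\beta_j\neq0$ if $j$ lies in a block of $\mathcal T$, and $\beta_j\ne\beta_{j+1}$ if $0<j<p$ is an end of a block of $\mathcal T$.
\end{Lemma}
\begin{proof}
For $t>0$ and $\sigma=\pm1$ let $U_{\sigma,t}=\{j:\sigma\beta_j>t\}$. Checking each coordinate and each adjacent difference gives
\[
\bb=\sum_\sigma\sigma\int_0^\infty\one_{U_{\sigma,t}}\,dt,\qquad
P(\bb)=\sum_\sigma\int_0^\infty P(\one_{U_{\sigma,t}})\,dt .
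\]
Also, $P(\one_U)$ is the sum of $P(\one_I)$ over the maximal blocks $I$ of $U$. So every $\bb$ is a finite sum $\sum t_I\sigma_I\one_I$ with $t_I>0$, $\sigma_I=\pm1$ and $P(\bb)=\sum t_IP(\one_I)$. This proves (i). For $\bb^*$, the equality in \eqref{eq:opt} forces every block of this sum to be tight, which proves (ii).

For (iii), we have $P(\bb)\ge\ip{\bu}{X\bb}=\sum t_IP(\one_I)\ge P(\bb)$. Thus \eqref{eq:opt} holds, and the triangle inequality is an equality for each absolute value in $P$. That is, $|\beta_j|=\sum t_I(\one_I)_j$ and $|(D\bb)_j|=\sum t_I|(D\one_I)_j|$.
\end{proof}

\subsection{Estimation of the dual variables}
Our rule accepts any ball containing $\bu^*$. For use along a path we record one that follows from the variational inequality argument of \cite{LZWY,WWY,YY}.

\begin{Lemma}\label{lem:ball}
Let $\tilde\bu$ be the dual solution at $(\tilde\lambda_1,\lambda_2)$, let $t=\lambda_1/\tilde\lambda_1\in(0,1)$, and let $\bs\phi=\by-\tilde\bu$. For $\tau\ge0$ put $\bs\psi=(1-t)\tilde\bu+(\tau-1)\bs\phi$. Then $\|\bu^*-\bc\|\le r$ with
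\[
\bc=\tilde\bu-\tfrac12\bs\psi,\qquad r^2=(1-t)\ip{\bs\phi}{\tilde\bu}+\tfrac14\|\bs\psi\|^2 .
\]
\end{Lemma}
\begin{proof}
The point $t\tilde\bu$ is feasible at $(\lambda_1,\lambda_2)$, and $\bu^*$ is feasible at $(\tilde\lambda_1,\lambda_2)$. Hence $\ip{\by-\bu^*}{t\tilde\bu-\bu^*}\le0$ and $\ip{\bs\phi}{\bu^*-\tilde\bu}\le0$. Adding $\tau$ times the second inequality to the first gives
$\|\bu^*-\tilde\bu\|^2+\ip{\bu^*-\tilde\bu}{\bs\psi}\le(1-t)\ip{\bs\phi}{\tilde\bu}$. Now complete the square.
\end{proof}

\begin{Remark}
Since $0$ is feasible, $\ip{\bs\phi}{\tilde\bu}\ge0$. So the radius $\frac12\|\by+t\bs\phi\|$ in \cite[Lemma 3.4]{SCK} is at least $\frac12\|\by\|$. In Lemma \ref{lem:ball}, the choice $\tau=0$ gives $r=\frac12\|\by-t\tilde\bu\|\le\frac12\|\by\|$, and the choice $\tau=1$ gives $r\to0$ as $t\to1$.
\end{Remark}

We turn to the extra variable. Summing \eqref{eq:kkt} over a block gives
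$v_b^*\ge\ip{S_b-S_a}{\bu^*}-\lambda_1(b-a)-\mu_a$ for every $a<b$, and a similar bound holds for $-v_b^*$. Maximizing the right side over $a$ and over the ball leads to functions of the following kind.

\begin{Definition}
Pairs $(\bs s_i,\omega_i)\in\R^n\times\R$ arrive one at a time. For the pairs received so far, let
\[
f_C(\bq)=\max_i\{\omega_i+C\|\bq-\bs s_i\|\}.
\]
A \emph{$C$-envelope} is a function $g$ with $f_1\le g\le f_C$ on $\R^n$.
\end{Definition}

We build envelopes from \emph{cones} $H+\|\cdot-\bz\|$. By the triangle inequality, and by evaluating at $\bz'$,
\begin{equation}\label{eq:dom}
H+\|\cdot-\bz\|\le H'+\|\cdot-\bz'\|\ \text{ on }\R^n\quad\Longleftrightarrow\quad H+\|\bz-\bz'\|\le H'.
\end{equation}
A single cone already gives a constant. Start with $(\bz,H)$ equal to the first pair. When $(\bs s,\omega)$ arrives, put $d=\|\bs s-\bz\|$ and $\ell=(\omega+d-H)/2$, and apply the first case that holds in
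\begin{equation}\label{eq:greedy}
(\bz,H)\leftarrow
\begin{cases}
(\bz,H),&\ell\le0,\\
(\bs s,\omega),&\ell\ge d,\\
\big(\bz+\frac{\ell}{d}(\bs s-\bz),\ H+\ell\big),&0<\ell<d.
\end{cases}
\end{equation}

\begin{Lemma}\label{lem:three}
After every update \eqref{eq:greedy}, and for all $\bq$,
\[
f_1(\bq)\le H+\|\bq-\bz\|\qquad\text{and}\qquad H+\sqrt3\,\|\bq-\bz\|\le f_3(\bq).
\]
In particular the cone is a $3$-envelope, and it is updated and evaluated in $O(n)$ operations.
\end{Lemma}
\begin{proof}
Both claims hold for the first pair. The first two cases of \eqref{eq:greedy} preserve them, by \eqref{eq:dom} and because $f_3$ can only increase. In the third case let $\bs\nu=(\bs s-\bz)/d$, $\bz'=\bz+\ell\bs\nu$, $H'=H+\ell$ and $d'=d-\ell$. Then $H'=H+\|\bz'-\bz\|$ and $H'=\omega+d'=\omega+\|\bz'-\bs s\|$. So \eqref{eq:dom} gives the first claim.

For the second claim fix $\bq$, put $x=\|\bq-\bz'\|$, and consider the convex function $\varphi(t)=H+t+\sqrt3\|\bq-\bz-t\bs\nu\|$. We must show that $\varphi(\ell)\le f_3(\bq)$. If $\varphi(\ell)\le\varphi(0)$, this follows by induction. Otherwise $\ip{\bq-\bz'}{\bs\nu}\le x/\sqrt3$. Indeed, this is trivial for $x=0$, and for $x>0$ it follows from $\varphi'(\ell)>0$. Since $\bs s=\bz'+d'\bs\nu$, we get
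\[
9\|\bq-\bs s\|^2\ge9x^2+9d'^2-6\sqrt3\,xd'=(d'+\sqrt3x)^2+2(\sqrt3x-2d')^2 .
\]
Therefore $f_3(\bq)\ge\omega+3\|\bq-\bs s\|\ge\omega+d'+\sqrt3x=\varphi(\ell)$.
\end{proof}

To approach $\sqrt2$ we keep several cones. Each one carries a hyperboloid that certifies that it lies below $f_C$. Until the end of this subsection, fix
\[
0<\eps\le\tfrac1{10},\qquad \eta=\tfrac\eps4,\qquad \alpha=1+3\eta,\qquad\gamma=1+4\eta,\qquad C=\sqrt{1+\gamma^2}.
\]
Then $\gamma\le1.1$ and $\sqrt2\le C\le\min\{\sqrt2+\eps,\,3/2\}$. For a triple $A=(\bz_A,\omega_A,\rho_A)\in\R^n\times\R\times[0,\infty)$, define its height $H_A=\omega_A+\gamma\rho_A$, the number $x_A=\rho_A/\gamma$, and the functions
\[
k_A(\bq)=\omega_A+\alpha\rho_A+\|\bq-\bz_A\|,\qquad
h_A(\bq,x)=\omega_A+C\sqrt{\rho_A^2+\|\bq-\bz_A\|^2+x^2}.
\]
The Cauchy--Schwarz inequality gives, for all $\bq$ and $x$,
\begin{equation}\label{eq:cs}
k_A(\bq)\le h_A(\bq,0),\qquad H_A\le h_A(\bq,x)-x.
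\end{equation}
For an ordered pair of triples $(A,B)$ write $d=\|\bz_B-\bz_A\|$, $e=\omega_B-\omega_A$, $L=(d^2+\rho_B^2+x_A^2)^{1/2}$, and
\begin{equation}\label{eq:Delta}
\Delta=\Delta(A,B)=h_B(\bz_A,x_A)-x_A-H_A=e+CL-C^2x_A .
\end{equation}
The next lemma says that $B$ can be used to raise $A$, or is dominated by $A$, or has about the same scale as $A$.

\begin{Lemma}\label{lem:mix}
(i) Suppose $\omega_B\le H_A$ and $\Delta>\eta x_A$. Then $\theta=\Delta/(8L)$ lies in $(0,1)$, and
\begin{gather*}
\bz_M=(1-\theta)\bz_A+\theta\bz_B,\qquad \omega_M=(1-\theta)\omega_A+\theta\omega_B,\\
\rho_M^2=(1-\theta)\rho_A^2+\theta\rho_B^2+\theta(1-\theta)(d^2-e^2/C^2)
\end{gather*}
define a triple $M=M(A,B)$ with $H_M\ge H_A+\eta\Delta/60$ and $h_M\le\max\{h_A,h_B\}$.

(ii) Suppose $\Delta\le\eta x_A$. Then either $k_B\le k_A$, or
\[
\min\{\rho_B,x_A\}>\eta L/2\qquad\text{and}\qquad H_A-H_B<2L.
\]
\end{Lemma}
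\begin{proof}
Write $x=x_A$, so that $\rho_A=\gamma x$.

(i) The assumption $\omega_B\le H_A$ means $e\le\gamma^2x$. So \eqref{eq:Delta} gives $0<\Delta\le CL$, and $0<\theta\le3/16$. It also gives $-CL\le e\le\gamma^2L\le CL$. Put $\delta=\eta\Delta/60$. Expanding, and using $C^2=1+\gamma^2$, we obtain
\begin{align*}
\gamma^2\rho_M^2-(\gamma^2x+\delta-\theta e)^2
={}&\theta\gamma^2\big[L^2-(Cx-e/C)^2\big]-\theta^2\big(\gamma^2d^2+e^2/C^2\big)\\
&-\delta\,(2\gamma^2x+\delta-2\theta e).
\end{align*}
By \eqref{eq:Delta}, $Cx-e/C=L-\Delta/C$. So the bracket equals $(\Delta/C)(2L-\Delta/C)\ge\Delta L/C$. As $\gamma^2/C=C-1/C>0.7$, the first term is at least $0.0875\Delta^2$. The second term subtracts at most $\theta^2C^2L^2\le0.036\Delta^2$. Since $x<\Delta/\eta$, $\delta\le\Delta$ and $2\theta|e|\le\Delta$, the third subtracts at most $(2.42+2\eta)\Delta^2/60\le0.05\Delta^2$. The right side is therefore positive. Hence $\rho_M^2>0$, and
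\[
H_M=\omega_A+\theta e+\gamma\rho_M\ge\omega_A+\gamma^2x+\delta=H_A+\delta .
\]

Next fix $(\bq,x')$ and let $t=\max\{h_A(\bq,x'),h_B(\bq,x')\}$. Then $t\ge\omega_M$, and
\[
(t-\omega_Q)^2\ge C^2(\rho_Q^2+\|\bq-\bz_Q\|^2+x'^2)\qquad\text{for }Q=A,B.
\]
Averaging these two inequalities with weights $1-\theta$ and $\theta$ gives
\[
(t-\omega_M)^2+\theta(1-\theta)e^2\ge C^2\big[(1-\theta)\rho_A^2+\theta\rho_B^2+\theta(1-\theta)d^2+\|\bq-\bz_M\|^2+x'^2\big].
\]
This says that $t\ge h_M(\bq,x')$.

(ii) If $k_B\le k_A$ fails, then \eqref{eq:dom} gives $-e<d+\alpha\rho_B-\alpha\gamma x$. Note that $C^2+\eta-\alpha\gamma=1+\gamma\eta+\eta\le\alpha$. Together with $\Delta\le\eta x$, this yields
\[
CL<d+\alpha\rho_B+\alpha x\le\sqrt{1+\alpha^2}\,L+\alpha\min\{\rho_B,x\}.
\]
Since $C-\sqrt{1+\alpha^2}\ge(\gamma^2-\alpha^2)/(2C)\ge\alpha\eta/2$, the first inequality follows. For the second,
$H_A-H_B=-e+\gamma^2x-\gamma\rho_B<d+\eta\gamma x\le2L$.
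\end{proof}

We now maintain a list $\mathcal L$ of triples, ordered by time of creation, and put $g=\max_{B\in\mathcal L}k_B$. A pair $(\bs s,\omega)$ is viewed as the triple $N=(\bs s,\omega,0)$. The first pair forms the initial list. For each later pair, let $A^\circ$ be the last member of $\mathcal L$. If $k_N\le k_{A^\circ}$, nothing changes. Otherwise we do the following.
\begin{enumerate}
\item Set $A=A^\circ$ if $\omega\le H_{A^\circ}$, and set $A=N$ otherwise.
\item While $\max_{B\in\mathcal L\cup\{N\}}\Delta(A,B)>\eta x_A$, replace $A$ by $M(A,B)$ for a maximizing $B$.
\item Delete from $\mathcal L$ every $B$ with $k_B\le k_A$, and then append $A$.
\end{enumerate}

\begin{Lemma}\label{lem:sqrt2}
At all times $g$ is a $(\sqrt2+\eps)$-envelope and $|\mathcal L|=O(\eps^{-4})$. An update takes $O(n\eps^{-6})$ operations, and an evaluation takes $O(n\eps^{-4})$ operations.
\end{Lemma}
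\begin{proof}
We prove by induction that $g\ge f_1$, that $h_B(\cdot,0)\le f_C$ for all $B\in\mathcal L$, and that
\begin{equation}\label{eq:sep}
H_{B'}\ge H_B+\eta^2\rho_B/66\qquad\text{whenever $B$ precedes $B'$ in }\mathcal L .
\end{equation}
These statements are clear for the initial list. Consider an update in which steps 1--3 are run.

\emph{Length of the loop.} Let $A_0,A_1,\dots$ be the iterates, let $\Delta_i$ be the maximum in step 2 at $A_i$, and let $W=\max_{B\in\mathcal L\cup\{N\}}\omega_B$. By \eqref{eq:sep} and step 1, $H_{A_0}\ge W$. So Lemma \ref{lem:mix}(i) applies at every step, and the heights increase. Moreover,
\begin{equation}\label{eq:hull}
\omega_{A_i}\le W,\qquad h_{A_i}\le\max_{B\in\mathcal L\cup\{N\}}h_B .
\end{equation}
Put $G_i=H_{A_i}-W$, so that $0\le G_i\le\gamma^2x_{A_i}$. Suppose $K\ge1$ steps have been made, and let $i<K$. By \eqref{eq:cs} and \eqref{eq:hull},
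\[
H_{A_K}\le h_{A_K}(\bz_{A_i},x_{A_i})-x_{A_i}\le H_{A_i}+\Delta_i .
\]
As $x_{A_i}<\Delta_i/\eta$, we get $G_K\le G_i+\Delta_i\le2\Delta_i/\eta$. Thus each of the $K$ steps raises the height by at least $\eta^2G_K/120$. The total rise is positive and at most $G_K$, so $K\le120\eta^{-2}$. From now on $A$ denotes the final iterate.

\emph{The envelope property.} Since $\rho_N=0$, Lemma \ref{lem:mix}(ii) gives $k_N\le k_A$. The deleted cones also lie below $k_A$, so $g\ge f_1$ still holds. By \eqref{eq:hull}, $h_A(\cdot,0)\le f_C$. Then \eqref{eq:cs} gives $g\le f_C\le f_{\sqrt2+\eps}$.

\emph{Separation of heights.} We have $H_A\ge H_{A^\circ}$. So \eqref{eq:sep} needs to be checked only for $(B,B')=(A^\circ,A)$, when $A^\circ$ is not deleted. Suppose first that $A_0=A^\circ$. The loop made at least one step, because $k_N\le k_A$ holds and $k_N\le k_{A^\circ}$ does not. The first step raised the height by at least $\eta^2x_{A^\circ}/60\ge\eta^2\rho_{A^\circ}/66$. Suppose next that $A_0=N$. Then $k_N\le k_A$ gives $H_{A^\circ}<\omega\le H_A-\eta\rho_A$. Lemma \ref{lem:mix}(ii), applied to $(A,A^\circ)$, gives $\rho_A\ge x_A>\eta\rho_{A^\circ}/2$. In both cases \eqref{eq:sep} follows.

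\emph{Size of the list.} Let $B$ survive step 3. Lemma \ref{lem:mix}(ii) and $L\ge x_A$ show that
\[
x_A>0,\qquad\rho_B>\eta x_A/2,\qquad 0\le H_A-H_B<2L<4x_A/\eta .
\]
By \eqref{eq:sep}, consecutive heights in the new list differ by at least $\eta^3x_A/132$. So at most $528\eta^{-4}$ triples survive. Each pass of the loop, step 3, and each evaluation of $g$ take $O(n|\mathcal L|)$ operations, which gives the stated costs.
\end{proof}

\subsection{The identification rule}
Let $C=3$ or $C=\sqrt2+\eps$, and use the envelopes of Lemma \ref{lem:three} or Lemma \ref{lem:sqrt2} accordingly. For each sign $\sigma=\pm1$, insert the pairs
\[
\bs s_a=rS_a,\qquad\omega_a^\sigma=-\sigma\ip{S_a}{\bc}+\lambda_1a-\mu_a,\qquad a=0,1,\dots,p-1,
\]
and store the envelope $g_j^\sigma$ of the pairs with $a<j$. For $1\le j\le b\le p$ define
\[
T(j,b)=\max_{\sigma=\pm1}\big\{g_j^\sigma(rS_b)+\sigma\ip{S_b}{\bc}-\lambda_1b-\mu_b\big\}.
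\]
If $g_j^\sigma$ is replaced here by $f_1$ or by $f_C$, the result is $\max_{a<j}E_r(a,b)$ or $\max_{a<j}E_{Cr}(a,b)$, respectively. Hence
\begin{equation}\label{eq:sand}
\max_{a<j}E_r(a,b)\ \le\ T(j,b)\ \le\ \max_{a<j}E_{Cr}(a,b).
\end{equation}
Only $O(p)$ of these values will be computed. Start with $j=b=p$ and $Z_0=\emptyset$. While $j\ge1$, do the one step below that applies.
\begin{enumerate}
\item[(a)] If $b<j$, add $j$ to $Z_0$ and decrease $j$ by one.
\item[(b)] If $b\ge j$ and $T(j,b)\ge0$, decrease $j$ by one.
\item[(c)] If $b\ge j$ and $T(j,b)<0$, decrease $b$ by one.
\end{enumerate}
The test \eqref{eq:sck} is cheap and is not always implied by the sphere test, so we keep it as well. Write $U_j=|X_{.j}^\top\bc|+r\|X_{.j}\|$.

\begin{Theorem}\label{th:zero}
For all $X$, $\lambda_1,\lambda_2>0$, $\bc$ and $r\ge0$,
\[
Z(Cr)\subseteq Z_0\subseteq Z(r).
\]
Let $\widehat Z=Z_0\cup\{j:U_j<\lambda_1-\mu_{j-1}-\mu_j\}$. If $\|\bu^*-\bc\|\le r$, then every solution of \eqref{eq:fl} has $\beta_j^*=0$ for all $j\in\widehat Z$. The set $\widehat Z$ contains every feature discarded by \cite[Theorem 3.1]{SCK} from the same ball. It is computed in $O(np)$ operations for $C=3$, and in $O(np\eps^{-6})$ operations for $C=\sqrt2+\eps$ with $0<\eps\le1/10$.
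\end{Theorem}
\begin{proof}
The scan maintains $b\ge j-1$ and the property
\[
E_r(a,b')<0\qquad\text{for all }a<j\text{ and }b'>b .
\]
This is vacuous at the start. Decreasing $j$ preserves it, and step (c) preserves it by the left half of \eqref{eq:sand}. In step (a) we have $b=j-1$, so the property says that $j\in Z(r)$. Every index outside $Z_0$ is passed in step (b). There the right half of \eqref{eq:sand} gives a block with $a<j\le b$ and $E_{Cr}(a,b)\ge0$, so $j\notin Z(Cr)$. This proves the inclusions.

By Lemma \ref{lem:block}(ii), every solution vanishes on $Z_0$. If $\beta_j^*\ne0$, then \eqref{eq:kkt} gives $U_j\ge|X_{.j}^\top\bu^*|\ge\lambda_1-\mu_{j-1}-\mu_j$. So the added indices, which are exactly those of \cite[Theorem 3.1]{SCK}, are safe too.

The partial sums and the $U_j$ cost $O(np)$ operations. There are $2p$ insertions. The scan has at most $2p$ steps, because each step lowers $j+b$. Lemmas \ref{lem:three} and \ref{lem:sqrt2} now give the costs.
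\end{proof}

To identify equal neighbors, we also need the blocks that begin at a given end. Let $T'$ be the function $T$ for the matrix $(X_{.p},\dots,X_{.1})$, and put
\[
J_0=\{1\le j<p:\ T(j,j)<0\ \text{ and }\ T'(p-j,p-j)<0\}.
\]

\begin{Theorem}\label{th:fuse}
For all $X$, $\lambda_1,\lambda_2>0$, $\bc$ and $r\ge0$,
\[
J(Cr)\subseteq J_0\subseteq J(r).
\]
Let $\widehat J$ consist of $J_0$, the index $1$ if $U_1<\lambda_2-\lambda_1$, and the index $p-1$ if $U_p<\lambda_2-\lambda_1$. If $\|\bu^*-\bc\|\le r$, then every solution of \eqref{eq:fl} has $\beta_j^*=\beta_{j+1}^*$ for all $j\in\widehat J$. The cost is as in Theorem \ref{th:zero}. Thus $(\widehat Z,\widehat J)$ is a safe rule with loss $C$.
\end{Theorem}
\begin{proof}
By \eqref{eq:sand}, $T(j,j)$ lies between $\max_{a<j}E_r(a,j)$ and $\max_{a<j}E_{Cr}(a,j)$. Reversing the columns maps $(j,b]$ to $(p-b,p-j]$ and preserves its column sum and its weight. So $T'(p-j,p-j)$ lies between $\max_{b>j}E_r(j,b)$ and $\max_{b>j}E_{Cr}(j,b)$. The inclusions follow, and Lemma \ref{lem:block}(ii) shows that $J_0$ is safe.

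If $\beta_1^*\ne\beta_2^*$, then $|v_1^*|=\lambda_2$, and \eqref{eq:kkt} gives $U_1\ge\lambda_2-\lambda_1$. Likewise, $\beta_{p-1}^*\ne\beta_p^*$ gives $U_p\ge\lambda_2-\lambda_1$. The computation uses $O(p)$ insertions and evaluations.
\end{proof}

The two boundary tests are those of \cite[Theorem 3.2(1)]{SCK}, with column $p$ in place of column $p-1$, as \eqref{eq:kkt} requires. We next show that the rule finds the whole pattern once the ball is small.

\begin{Corollary}
Let $\kappa>0$ be the minimum of $(w_{ab}-|\ip{S_b-S_a}{\bu^*}|)/\|S_b-S_a\|$ over the blocks with $S_b\ne S_a$ that are not tight at $\bu^*$, with $\kappa=\infty$ if there are none. Fix $X,\lambda_1,\lambda_2$. For almost every $\by$ the following holds. If $\|\bu^*-\bc\|\le r<\kappa/(1+C)$, then $\widehat Z$ and $\widehat J$ are exactly the zeros and the adjacent equalities shared by all solutions.
\end{Corollary}
\begin{proof}
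A block that is not tight satisfies
$E_{Cr}(a,b)\le|\ip{S_b-S_a}{\bu^*}|+(1+C)r\|S_b-S_a\|-w_{ab}<0$.
So each $j\notin\widehat Z$ lies in a tight block, and each $j\notin\widehat J$ is an end of a tight block.

Suppose $\by-\bu^*$ lies in the relative interior of the normal cone of $\mathcal F$ at $\bu^*$. Then it is a combination, with positive coefficients, of the vectors $\sigma_IX\one_I$ over all tight blocks $I$. Lemma \ref{lem:block}(iii) gives a solution that is nonzero outside $\widehat Z$ and has a jump at every index outside $\widehat J$. Together with safety, this proves the claim for such $\by$. Every other $\by$ lies in the sum of a face of $\mathcal F$ and the relative boundary of its normal cone. These finitely many sets have dimension at most $n-1$.
\end{proof}

\begin{Remark}
Along a decreasing grid of values of $\lambda_1$, one takes the ball of Lemma \ref{lem:ball} from the previous solution, removes the columns in $\widehat Z$, merges across $\widehat J$, and solves the smaller weighted problem. Inside an iterative solver one can use the duality gap ball of \cite{NFGS} instead. For $C=3$, the work consists of four sweeps of \eqref{eq:greedy} and $O(p)$ further distances.
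\end{Remark}

\section{Comparisons and lower bounds}\label{sec:low}
In this section we compare the rule with rules that treat the features one at a time, and we show how far its loss can be reduced. The comparisons are theoretical, and we report no experiments.

\subsection{Comparison with featurewise rules}
\begin{Example}\label{ex:counter}
Theorem 3.2(2) of \cite{SCK} asserts that $\beta_j^*=\beta_{j+1}^*$ whenever $2\le j\le p-2$ and $U_j<2\lambda_2+\lambda_1$. Take $X=I_4$, $\by=(0,0,2,2)^\top$ and $\lambda_1=\lambda_2=1$. The unique solution is $\bb^*=(0,0,\frac12,\frac12)^\top$, since \eqref{eq:kkt} holds with $\bv^*=(0,-1,-\frac12)^\top$. The ball of \cite[Corollary 3.1]{SCK} has $\bc=\by/2$ and $r=\sqrt2$. Thus $U_2=\sqrt2<3$, although $\beta_2^*\ne\beta_3^*$. Theorem \ref{th:fuse} replaces this test.
\end{Example}

The next result shows that no other choice of thresholds, and no propagation of featurewise bounds, gives a bounded loss.

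\begin{Proposition}
Suppose a safe rule depends on $X$ only through the numbers $X_{.j}^\top\bc$ and $\|X_{.j}\|$. Then its loss is at least $p$. Its loss on the design $X=I_p$ alone is at least $\sqrt p$.
\end{Proposition}
\begin{proof}
Take $n=p$, $\bc=0$, $\lambda_2=1$ and $\lambda_1=r=1/p$, so that all $w_{ab}\ge1$. The rule has the same output for all designs with unit columns. If every column equals a unit vector $\bs\nu$, then $r\bs\nu\in\mathcal F$ and the block $(0,p]$ is tight there. By Lemma \ref{lem:block}(iii), safety forces $\widehat Z=\emptyset$. For the columns $(-1)^j\bs\nu$, all block sums have norm at most $1$, so $Z(R)=\{1,\dots,p\}$ for $R<1=pr$. For $X=I_p$ the norms are at most $\sqrt p$, so the same holds for $R<\sqrt p\,r$.
\end{proof}

\subsection{Limits on the loss}
The two lower bounds below apply to all safe rules, including those that sometimes certify more than the sphere test. They share one construction. Given $\xi>0$ and $\bs t_1,\dots,\bs t_N\in\R^n$, put $m=\lceil N/\xi\rceil$ and take any $p\ge N+2m$. Define $X$ by $S_{m+i}=\bs t_i$ for $1\le i\le N$ and $S_k=0$ for all other $k$. Let $\bc=0$, $\lambda_1=1/m$ and $\lambda_2=1/2$. For a feature $j$ put $\Gamma=\max_{a<j\le b}\|S_b-S_a\|$.

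\begin{Lemma}\label{lem:gadget}
(i) If $Cr\Gamma\le1$, then every rule with loss $C$ discards $j$.

(ii) Suppose $\Gamma$ is attained with $m<a<b\le m+N$, and every block not containing $j$ has a sum of norm at most $\Gamma/(1+\xi)$. If $r\Gamma\ge1+\xi$, then no safe rule discards $j$.
\end{Lemma}
\begin{proof}
A block with nonzero sum has an end in $\{m+1,\dots,m+N\}$. Either its other end is also interior, or its length is at least $m$. In both cases its weight exceeds $1$. This proves (i).

For (ii), let $(a,b]$ attain $\Gamma$ as stated, so that $w_{ab}\le1+\xi$. Put $\bs\nu=(S_b-S_a)/\Gamma$, and let $t$ be the largest number with $t\bs\nu\in\mathcal F$. Then $0<t\le(1+\xi)/\Gamma\le r$. Some block is tight at $t\bs\nu$. Its sum is nonzero, so its weight exceeds $1$, and its sum has norm greater than $1/t\ge\Gamma/(1+\xi)$. It therefore contains $j$. By Lemma \ref{lem:block}(iii), there is a response with dual solution $t\bs\nu$ and a solution with $\beta_j^*\ne0$.
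\end{proof}

A \emph{one-pass test} knows $p,j,\lambda_1,\lambda_2,\bc,r$, reads the columns once in order, and decides whether to discard feature $j$. Safety and loss are defined as before, for this feature. The lower bound below adapts the indexing argument for farthest neighbors from \cite{AS}.

\begin{Theorem}\label{th:mem}
Let $0<\eps\le1/10$.

(i) There is a safe deterministic one-pass test with loss $\sqrt2+\eps$ that stores $O(n\eps^{-4})$ numbers.

(ii) Every safe deterministic one-pass test with loss $\sqrt2-\eps$ stores, on some input, at least $\lfloor\min\{\eps p/7,\ \exp(\eps^2n/36)\}\rfloor-1$ bits after reading column $j-1$.
\end{Theorem}
\begin{proof}
(i) Build $g_j^{\pm1}$ from the first $j-1$ columns, keeping only the current lists and the current partial sum. Discard $j$ if $T(j,b)<0$ for all $b\ge j$. The claim follows from \eqref{eq:sand} and Lemma \ref{lem:sqrt2}.

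(ii) Let $N$ be the integer part in the statement, which we may assume is at least $2$. Put $\xi=\eps/3$, so that $N+2\lceil N/\xi\rceil\le p$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm n^{-1/2}\}^n$ have an inner product of absolute value greater than $\xi$ with probability at most $2\exp(-\xi^2n/2)$. Since $N\le\exp(\xi^2n/4)$, a union bound gives such vectors $\bs\zeta_1,\dots,\bs\zeta_{N-1}$ with $|\ip{\bs\zeta_a}{\bs\zeta_{a'}}|\le\xi$ for $a\ne a'$.

For $\pi\in\{0,1\}^{N-1}$ and $i<N$, use the construction with
\[
\bs t_a=\pi_a\bs\zeta_a\ \ (a<N),\qquad \bs t_N=-\bs\zeta_i,\qquad j=m+N,\qquad r=(1+\xi)/2 .
\]
If $\pi_i=0$, then $\Gamma\le\sqrt{2+2\xi}$ and
$(\sqrt2-\eps)r\Gamma\le(1-\eps/\sqrt2)(1+\xi)^{3/2}\le1$. So $j$ is discarded. If $\pi_i=1$, then $\Gamma=2$, attained by $(m+i,m+N]$. Blocks not containing $j$ have sums of norm at most $\sqrt{2+2\xi}\le2/(1+\xi)$. So $j$ is kept, by Lemma \ref{lem:gadget}(ii). The first $j-1$ columns do not depend on $i$. Hence the state after them determines every $\pi_i$, and there are at least $2^{N-1}$ states.
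\end{proof}

\begin{Remark}
The gap in Theorem \ref{th:mem} is not caused by counting numbers in (i) and bits in (ii). Suppose $X$ has integer entries, and all inputs, $1/r$ and $1/\lambda_1$ are bounded by a polynomial in $np$. The instances in (ii) have this form once $X$ is multiplied and $r$ is divided by $\sqrt n$. Nonzero block sums then have norm at least $1$. So $j\in Z((\sqrt2+2\eps)r)$ implies $T(j,b)\le-\min\{\eps r,\lambda_1\}$ for all $b\ge j$. Each cone of $g_j^{\pm1}$ can be replaced by a rounded cone that lies above it and within half of this margin. The state after column $j-1$ then has $O(n\eps^{-4}\log(np/\eps))$ bits, and the test is safe with loss $\sqrt2+2\eps$.
\end{Remark}

For running time we use a theorem of Rubinstein \cite[Theorem 4.1]{Rub}, in the usual word RAM model. Assume the Strong Exponential Time Hypothesis (SETH). Then for every $\delta'>0$ there is $\eps'>0$ with the following property. Given two sets of $N$ binary vectors of dimension $d=O(\log N)$, approximating the minimum Hamming distance between the sets within a factor $1+\eps'$ requires time $\Omega(N^{2-\delta'})$.

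\begin{Theorem}\label{th:time}
Assume SETH. For every $\delta\in(0,1)$ there is $\eps>0$ such that no safe rule with loss $1+\eps$ runs in time $n^{O(1)}p^{2-\delta}$ on rational inputs with entries of $O(\log(np))$ bits.
\end{Theorem}
\begin{proof}
Apply Rubinstein's theorem with $\delta'=\delta/2$. Write the two sets as $\mathcal A,\mathcal B\subseteq\{\pm1\}^d$, and let $k$ be their minimum Hamming distance. Choose a constant $\zeta>0$ so small that a Hamming ball of radius $\zeta d$ has at most $\sqrt N$ points. By enumerating these balls, in time $N^{3/2+o(1)}$ we either find $k$ or learn that $k>\zeta d$. Assume the latter.

Suppose a rule as in the statement exists for some $\eps\le1/4$. Use the construction with $\xi=\eps$ and $2N$ points of $\R^{3d}$. The first $N$ points are $(\bs x,\one_{2d})$ for $\bs x\in\mathcal A$, and the others are $(-\bs x,-\one_{2d})$ for $\bs x\in\mathcal B$. Take $j=m+N+1$ and $p=O(N/\eps)$. Then $\Gamma^2=12d-4k\in[8d,12d]$, and blocks not containing $j$ have sums of squared norm at most $4d$. By Lemma \ref{lem:gadget}, the rule discards $j$ if $r\Gamma\le1/(1+\eps)$, and keeps $j$ if $r\Gamma\ge1+\eps$.

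Run the rule on $O(1/\eps)$ rational radii that span $[1/(8\sqrt d),1/\sqrt d]$ and have consecutive ratios at most $1+\eps$. The largest radius $r$ at which $j$ is discarded satisfies $(1+\eps)^{-2}<r\Gamma<1+\eps$. This determines $k$ up to an additive error $O(\eps d)=O(\eps k/\zeta)$. If $\eps$ is a sufficiently small multiple of $\eps'\zeta$, we obtain a $(1+\eps')$-approximation of $k$. The total time is $N^{3/2+o(1)}+N^{2-\delta+o(1)}=o(N^{2-\delta'})$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:con}
We have given a safe rule for the zeros and the adjacent equalities of fused Lasso. It has the linear cost of the rule in \cite{SCK}, retains the valid tests of that rule, and matches the quadratic-cost sphere test up to a factor $3$, or $\sqrt2+\eps$, in the radius. The factor $3$ version is the one meant for computation, since we have not optimized the dependence on $\eps$. The constant $\sqrt2$ is optimal for one-pass tests with small memory. For nearly linear time with unrestricted memory, SETH places the best loss in $(1,\sqrt2\,]$, and we do not determine its value. As for Lasso, the sphere test treats the dual constraints separately. We make no claim of a bounded loss against rules that optimize over the intersection of the ball with $\mathcal F$.

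\end{document}
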